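\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[Sharp duality for unnormalized weak transport]{A sharp duality theorem for weak optimal transport with unnormalized kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

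\begin{abstract}
We prove duality and dual attainment for the weak transport problem with unnormalized kernels of Chon\'e, Gozlan and Kramarz. The spaces are Polish, the cost is only measurable in its first variable, and no coercivity, growth bound from above or approximation property is assumed. The result holds under a localization property of the individual costs, which we show to be necessary as well. We also compute the value of the dual problem over continuous potentials, and thereby characterize when the original dual formula is valid. As applications, we obtain a cyclical monotonicity criterion and dual attainment for general conical costs.
\end{abstract}
\maketitle

\section*{Introduction}

This paper deals with Kantorovich duality for the transport problem of Chon\'e, Gozlan and Kramarz \cite{CGK23}, a version of weak optimal transport \cite{GRST17,ABC19} in which the kernels may have arbitrary mass.

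Let $\X$ and $\Y$ be Polish spaces, and let $\M(\Y)$ be the Polish space of finite nonnegative Borel measures on $\Y$ with the weak topology. We write $m(f)=\int f\,dm$. A \emph{kernel} is a Borel map $q:x\mapsto q^x$ from $\X$ to $\M(\Y)$. Given a probability measure $\mu$ on $\X$, a measure $\nu\in\M(\Y)$ of any mass and a cost $c$ on $\X\times\M(\Y)$, the problem reads
\begin{equation}\label{eq:primal}
\I_c(\mu,\nu)=\inf_{q\in\Q(\mu,\nu)}I[q],\qquad I[q]=\int c(x,q^x)\,\mu(dx),
\end{equation}
where $\Q(\mu,\nu)$ consists of the kernels with $\mu q:=\int q^x\,\mu(dx)=\nu$. In the economic interpretation, $q^x$ is the workforce of a firm of type $x$ and $-c(x,q^x)$ is its output. If wages are given by a function $f$ on $\Y$, the largest profit of this firm is $-K_cf(x)$, where
\[
K_cf(x)=\inf_{m\in\M(\Y)}\{c(x,m)+m(f)\}.
\]

The duality theorem \cite[Theorem 3.2]{CGK23} (we use the numbering of the arXiv version) states that
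\begin{equation}\label{eq:CGK}
\I_c(\mu,\nu)=\D_c(\mu,\nu):=\sup_{f\in\Cb(\Y)}\left\{\int K_cf\,d\mu-\nu(f)\right\}.
\end{equation}
It requires compact spaces and a real-valued cost with two properties. Assumption (A) is that $c(x,m)=\sup_{k\geq 0}\{a_k(x)+\int b_k(x,y)\,m(dy)\}$ with continuous $a_k$ and $b_k$. Assumption (Approx) postulates recovery sequences for a certain relaxation of $I$. The latter is verified in \cite{CGK23} for superlinear costs (Assumption (B) there, which also gives primal attainment), and for costs of linear growth which, together with their recession functions, are continuous in $x$. Dual optimizers are obtained for two special families of costs. General conditions for dual attainment, and a monotonicity criterion, are asked for in \cite[Remark 3.1]{CGK23}.

Since then, Schrott and Toneian \cite{ST23} have removed the support assumptions from the Strassen-type theorem of \cite{CGK23}, by a method that avoids transport duality. For \emph{probability} kernels, duality on Polish spaces was proved in \cite{BBP19}. Beiglb\"ock, Pammer, Riess and Schrott \cite{BPRS25} extended it to costs measurable in $x$, and proved dual attainment under an integrable upper bound on the cost and a continuity condition along truncations. See also \cite{KW26} for a related matching model, and \cite{CRT26} for a coercive unbalanced problem. These duality results rely on the compactness of minimizing sequences. In \eqref{eq:primal} this compactness is missing, because mass can concentrate on sets of vanishing $\mu$ measure. Indeed, we will see that \eqref{eq:CGK} can fail under Assumption (A), even for a linear cost.

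Let $\F(\nu)$ be the set of Borel functions $f:\Y\to\R\cup\{+\infty\}$ that are bounded from below and satisfy $\nu(f)<\infty$. For a function $\theta$ on $\M(\Y)$, set $\theta_f(m)=\theta(m)+m(f)$. We use the following assumptions.
\begin{itemize}
\item A cost $c:\X\times\M(\Y)\to\R\cup\{+\infty\}$ satisfies Assumption \eqref{eq:H} if it is Borel, each $c(x,\,\cdot\,)$ is convex and lower semicontinuous, and
\begin{equation}\label{eq:H}\tag{H}
c(x,m)\geq -a(x)-r\,m(\Y)
\end{equation}
for some $r\in\R$ and some $\mu$-integrable Borel function $a:\X\to\R$.
\item It satisfies Assumption \eqref{eq:F} if
\begin{equation}\label{eq:F}\tag{F}
c\text{ is real-valued}\qquad\text{and}\qquad\int c(x,0)\,\mu(dx)<\infty.
\end{equation}
\item A function $\theta:\M(\Y)\to\R$ has the \emph{localization property} if, for all $p,\sigma\in\M(\Y)$ with $p\ll\sigma$ and all $f\in\F(p+\sigma)$,
\begin{equation}\label{eq:L}\tag{L}
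p\text{ minimizes }\theta_f\text{ on }\{m\leq p+\sigma\}\quad\Longrightarrow\quad p\text{ minimizes }\theta_f\text{ on }\{m\ll\sigma\}.
\end{equation}
\end{itemize}
On compact spaces, (A) implies \eqref{eq:H}. Property \eqref{eq:L} involves neither $\mu$, nor $\nu$, nor the dependence of the cost on $x$. It holds for every convex function that is continuous in total variation, for all conical costs, and for every convex function when $\Y$ is finite.

Our main result is Theorem \ref{thm:main}. If $c$ satisfies \eqref{eq:H} and \eqref{eq:F}, and $c(x,\,\cdot\,)$ satisfies \eqref{eq:L} for $\mu$ almost every $x$, then for every $\nu\in\M(\Y)$
\begin{equation}\label{eq:main}
\I_c(\mu,\nu)=\max_{f\in\F(\nu)}\left\{\int K_cf\,d\mu-\nu(f)\right\}.
\end{equation}
Thus, once Borel potentials are allowed, compactness, regularity in $x$ and (Approx) can be dropped, and the supremum is attained. This is so even when \eqref{eq:primal} has no solution. Moreover, \eqref{eq:L} is the exact condition for such a theorem. If a finite convex lower semicontinuous function fails \eqref{eq:L}, then \eqref{eq:main} fails for a two-point problem in which this function is paired with a cost satisfying \eqref{eq:L} (Theorem \ref{thm:converse}).

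Our second result settles when the original formula \eqref{eq:CGK} holds. Under \eqref{eq:H} alone, Theorem \ref{thm:relax} gives
\begin{equation}\label{eq:relax}
\D_c(\mu,\nu)=\min_{q\,:\,\mu q\leq\nu}\{I[q]+R(\nu-\mu q)\},
\end{equation}
where the mass that is not assigned is charged through
\[
R(\rho)=\sup\left\{-\rho(f): f\in\Cb(\Y),\ \int K_cf\,d\mu>-\infty\right\}.
\]
This yields a necessary and sufficient condition for \eqref{eq:CGK}. It also extends the primal attainment theorem of \cite{CGK23} to Polish spaces and measurable costs (Corollary \ref{cor:primal}). Formula \eqref{eq:relax} is in the spirit of the relaxation theory of Bouchitt\'e and Valadier \cite{BV88}.

We give two applications. Theorem \ref{thm:mono} shows that, when the cost is continuous in $m$, a kernel is optimal if and only if no finite group of firms can gain by exchanging workers. Together with \eqref{eq:main}, this answers \cite[Remark 3.1]{CGK23}. Theorem \ref{thm:conical} gives duality and dual attainment for conical costs without the compactness, growth and support conditions of \cite[Theorem 5.1]{CGK23}.

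Several ideas in the proofs come from earlier work. Applying Koml\'os' theorem to a maximizing sequence of potentials is the method of \cite{BPRS25}, and bounding unbalanced potentials by perturbing the mass of $\nu$ appears in \cite{CRT26}. Here a Baire category argument takes the place of an upper bound on the cost. The limiting object is at first a functional $m\mapsto\liminf_n m(f_n)$, as in Martio's approximation modulus \cite{Mar16}. Turning it into a function resembles the search for countably additive prices in \cite{Bew72}. To do this under \eqref{eq:L} only, we adapt the proof of Simons' inequality \cite{Sim72}. Related James-type theorems for convex functions can be found in \cite{JST06,MW17}.

Section \ref{sec:prelim} contains preliminary facts and examples showing the role of each hypothesis. Section \ref{sec:relax} treats continuous potentials and primal attainment. The main theorem and its converse are proved in Section \ref{sec:main}. Sections \ref{sec:mono} and \ref{sec:conical} contain the applications. A compactness lemma is proved in the Appendix.

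\tableofcontents

\section{Preliminaries and examples}\label{sec:prelim}
We first fix conventions and give a simple sufficient condition for \eqref{eq:L}. We then show on examples that the class of potentials has to be enlarged, and that neither \eqref{eq:F} nor \eqref{eq:L} can be omitted.

\subsection{Conventions and first properties}
Assume \eqref{eq:H}. Replacing $c$ by $c(x,m)+a(x)+r\,m(\Y)$ and $f$ by $f-r$ adds $\int a\,d\mu+r\nu(\Y)$ to both sides of \eqref{eq:CGK}, \eqref{eq:main} and \eqref{eq:relax}, and preserves \eqref{eq:F} and \eqref{eq:L}. We may therefore assume $c\geq0$ in the proofs.

By \cite[Propositions 7.47 and 7.50]{BS78}, if $f$ is Borel and bounded from below, then $K_cf$ is universally measurable, and for each $n\geq1$ there is a kernel $q$ such that
\begin{equation}\label{eq:select}
c(x,q^x)+q^x(f)\leq\max(K_cf(x),-n)+1/n\qquad\mu\text{-a.e.}
\end{equation}
An integral is set to $-\infty$ when the negative part of the integrand is not integrable. Integrating the inequality $K_cf(x)\leq c(x,q^x)+q^x(f)$ gives weak duality:
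\begin{equation}\label{eq:weak}
\int K_cf\,d\mu-\nu(f)\leq I[q],\qquad f\in\F(\nu),\ q\in\Q(\mu,\nu).
\end{equation}

By \emph{forward convex combinations} of a sequence $(u_n)$ we mean a sequence $\tilde u_n\in\mathrm{co}\{u_k:k\geq n\}$. By Koml\'os' theorem \cite{Kom67}, a bounded sequence in $L^1$ of a finite measure has forward convex combinations converging almost everywhere to an integrable function. We need the following version for kernels, proved in the Appendix. Results of this type go back to Balder \cite{Bal90}; for compactly supported $\nu$, see \cite[Proposition 3.11]{ST23}.

\begin{lem}\label{lem:komlos}
Let $(q_n)$ be kernels such that $\mu q_n\to\nu$ in $\M(\Y)$. There are forward convex combinations $(\tilde q_n)$ and a kernel $q$ such that $\tilde q_n^x\to q^x$ for $\mu$ almost every $x$, and $\mu q\leq\nu$. If moreover $\mu q_n=\nu$ for all $n$, then $\tilde q_n^x(f)\to q^x(f)$ in $\mu$-measure for every $f\in\F(\nu)$.
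\end{lem}

Condition \eqref{eq:T} below is the unnormalized form of the truncation condition of \cite{BPRS25}. It holds if $\theta$ is continuous in total variation, in particular if $\theta$ is weakly continuous, and it always holds when $\Y$ is finite.

\begin{prop}\label{prop:TL}
Let $\theta:\M(\Y)\to\R$ be convex. Suppose that, for all $m\in\M(\Y)$ and all Borel sets $Y_k$ increasing to $\Y$,
\begin{equation}\label{eq:T}\tag{T}
\liminf_{k\to\infty}\theta(\ind_{Y_k}m)\leq\theta(m).
\end{equation}
Then $\theta$ satisfies \eqref{eq:L}.
\end{prop}
\begin{proof}
Let $p$ minimize $\theta_f$ on $\{m\leq p+\sigma\}$, and let $m=h\sigma$ with $h$ finite. Put $m_k=\ind_{\{h\leq k\}}m$. Since $(1-\frac1k)p+\frac1km_k\leq p+\sigma$, convexity gives $\theta_f(m_k)\geq\theta_f(p)$. As $m_k(f)\to m(f)$, condition \eqref{eq:T} yields $\theta_f(m)\geq\theta_f(p)$.
\end{proof}

\subsection{Examples}
When $\Y$ is countable we write $m_k=m(\{k\})$. Note that $K_cf(x)\in\{0,-\infty\}$ whenever $c(x,\,\cdot\,)$ is positively $1$-homogeneous.

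\subsubsection{An example where continuous potentials leave a gap}
Let $\X=\Y=[0,1]$, let $\mu$ be the Lebesgue measure, $\nu=\delta_0$ and
\[
c(x,m)=m(\Y\setminus\{x\})=\sup_{k\geq0}\int\min(1,k|x-y|)\,m(dy).
\]
This cost satisfies (A), \eqref{eq:F} and \eqref{eq:T}, and every $q\in\Q(\mu,\nu)$ has $I[q]=1$. If $K_cf=0$ almost everywhere, then $f\geq0$ almost everywhere. Hence $\D_c(\mu,\nu)=0$, and \eqref{eq:CGK} fails. The maximum in \eqref{eq:main} is attained at $f=-\ind_{\{0\}}$.

\subsubsection{An example where the potential must take the value $+\infty$}\label{sec:ex2}
Keep $\X$ and $\mu$, and take $\Y=\{0,1\}$, $\nu=\delta_0$ and $c(x,m)=-m_0^{1-x}m_1^x$, with $0^0=1$. Then $\I_c(\mu,\nu)=0$. If $f$ is real-valued and $K_cf=0$ almost everywhere, then $f(0)+tf(1)\geq t^x$ for almost every $x$ and all $t>0$. Letting $x\to0$ and then $t\to0$ gives $f(0)\geq1$, so the dual value of $f$ is at most $-1$. The maximum in \eqref{eq:main} is attained at $f(0)=0$, $f(1)=+\infty$.

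\subsubsection{Two examples with a gap when \eqref{eq:F} fails}
In Example \ref{sec:ex2}, take instead $\nu=\frac12(\delta_0+\delta_1)$, and let $c(x,m)=-m_0^{1-x}(m_1-m_0)^x$ if $m_1\geq m_0$ and $c(x,m)=+\infty$ otherwise. A kernel in $\Q(\mu,\nu)$ of finite cost satisfies $q^x_0=q^x_1$ almost everywhere, so $\I_c(\mu,\nu)=0$. Arguing as before, every $f\in\F(\nu)$ with a finite dual value satisfies $f(0)+f(1)\geq1$. Its dual value is thus at most $-\frac12$.

Next, let $\X=\{1,2,\dots\}$, $\Y=\{0,1,\dots\}$, $\mu_n=2^{-n}$, $\nu_n=2^{-n-1}$ and
\[
c(n,m)=\max\left(-m_0,\ 2^n(\tfrac12-m_n)\right).
\]
This cost is finite and continuous, but $c(\,\cdot\,,0)$ is not integrable. Every $q\in\Q(\mu,\nu)$ has $q^n_n\leq\frac12$, and the kernel $q^n=\frac12(\delta_0+\delta_n)$ has cost zero. So $\I_c(\mu,\nu)=0$. For $f\in\F(\nu)$, the measures $t\delta_0+(\frac12+2^{-n}t)\delta_n$ give
\[
K_cf(n)\leq\tfrac12f(n)+t\left(f(0)+2^{-n}f(n)-1\right),\qquad t\geq0.
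\]
Since $2^{-n}f(n)\to0$, a finite dual value forces $f(0)\geq1$. Taking $t=0$ shows that this value is at most $-\frac12f(0)\leq-\frac12$.

\subsubsection{An example with a gap when \eqref{eq:L} fails}
Let $\X=\Y$ be the compact space $\{1,2,\dots,\infty\}$ and $\mu=\nu=\sum_{k\geq1}2^{-k}\delta_k$. For finite $k$, put $\alpha_k(x)=1$ if $k<x$ and $\alpha_k(x)=2$ if $k\geq x$. The cost
\[
c(x,m)=-\inf_{k<\infty}\frac{2^km_k}{\alpha_k(x)}
\]
satisfies (A) and \eqref{eq:F}. For $q\in\Q(\mu,\nu)$ we have $-\int\alpha_k(x)c(x,q^x)\,\mu(dx)\leq1$ for every $k$. Letting $k\to\infty$ gives $I[q]\geq-\frac12$, with equality for $q^x=\nu$. If $f\in\F(\nu)$ and $K_cf=0$ almost everywhere, then $\sum_k2^{-k}\alpha_k(x)f(k)\geq1$ for all finite $x$. Letting $x\to\infty$ gives $\nu(f)\geq1$. So all dual values are at most $-1$.

\subsubsection{An example satisfying \eqref{eq:L} but not \eqref{eq:T}}
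On $\Y=\{1,2,\dots\}$, set $u_k(m)=m_k^{1/k}$ and
\[
\theta(m)=-\inf_ku_k(m)-\sum_kk^{-2}u_k(m).
\]
This function is finite, convex and lower semicontinuous, and \eqref{eq:T} fails at $m_k=2^{-k}$. To check \eqref{eq:L}, let $p$ minimize $\theta_f$ on $\{m\leq p+\sigma\}$, and let $m\ll\sigma$ with $m(f)<\infty$. Let $m^n$ agree with $m$ on $\{1,\dots,n\}$ and with $p$ elsewhere. By convexity, $\theta_f(m^n)\geq\theta_f(p)$. Moreover $\theta_f(m^n)\to\theta_f(m)$ provided that $\liminf_ku_k(p)\geq\inf_ku_k(m)$. This inequality is clear if some $m_k$ vanishes. Otherwise all $\sigma_k$ are positive, and a small increase of $p_k$ shows that $p_k>0$ and $f(k)\geq k^{-3}p_k^{1/k-1}$ for $k\geq2$. For large $k$ we have $m_kf(k)\leq1$, hence $u_k(m)\leq k^{3/k}u_k(p)^{1-1/k}$, and the inequality follows.

\section{Continuous potentials and a relaxed primal problem}\label{sec:relax}
In this section the cost may take the value $+\infty$. We compute $\D_c$ and deduce criteria for \eqref{eq:CGK} and for primal attainment.

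\subsection{The value of the dual problem}
\begin{thm}\label{thm:relax}
Under Assumption \eqref{eq:H}, the function $\D_c(\mu,\,\cdot\,)$ is the lower semicontinuous envelope of $\I_c(\mu,\,\cdot\,)$ on $\M(\Y)$, and \eqref{eq:relax} holds for every $\nu\in\M(\Y)$.
\end{thm}
\begin{proof}
Assume $c\geq0$ and write $V=\I_c(\mu,\,\cdot\,)$ and $D=\D_c(\mu,\,\cdot\,)$. The function $V$ is convex and nonnegative.

\noindent\textbf{Step 1.} We identify $D$ with the envelope of $V$. If $V\equiv+\infty$, then $\int K_c1\,d\mu=+\infty$, since otherwise \eqref{eq:select} would give a kernel with $I[q]+\mu q(\Y)<\infty$. So $D\equiv+\infty$ in this case.

Otherwise, fix a kernel $q_0$ with $I[q_0]+\mu q_0(\Y)<\infty$, and let $f\in\Cb(\Y)$. Then $K_cf$ is bounded above by an integrable function. Take $q$ as in \eqref{eq:select} and replace $q^x$ by $q_0^x$ on $\{x:q^x(\Y)>k\}$, so that the total mass becomes finite. Letting $k\to\infty$ and then $n\to\infty$, and using \eqref{eq:weak} for the reverse inequality, we obtain
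\[
\inf_{\nu'\in\M(\Y)}\{V(\nu')+\nu'(f)\}=\int K_cf\,d\mu.
\]
Extend $V$ by $+\infty$ to the space of finite signed measures, in duality with $\Cb(\Y)$. The last identity says that $D$ is the biconjugate of $V$. By the Fenchel--Moreau theorem, $D$ is the lower semicontinuous envelope of $V$.

\noindent\textbf{Step 2.} We prove \eqref{eq:relax}. Let $\mathcal E$ be the set of $f\in\Cb(\Y)$ with $\int K_cf\,d\mu>-\infty$; it contains $0$. If $\mu q\leq\nu$ and $f\in\mathcal E$, then \eqref{eq:weak}, applied to the target $\mu q$, gives
\[
\int K_cf\,d\mu-\nu(f)\leq I[q]-(\nu-\mu q)(f)\leq I[q]+R(\nu-\mu q).
\]
This proves one inequality and settles the case $D(\nu)=+\infty$.

Suppose $D(\nu)<\infty$. Since $\M(\Y)$ is metrizable, Step 1 provides kernels $q_n$ with $\mu q_n\to\nu$ and $\limsup_nI[q_n]\leq D(\nu)$. Both properties pass to forward convex combinations. By Lemma \ref{lem:komlos}, we may assume that $q_n^x\to q^x$ almost everywhere, with $\mu q\leq\nu$. For $f\in\mathcal E$, the functions $c(x,q_n^x)+q_n^x(f)$ have the integrable minorant $K_cf$. Fatou's lemma and lower semicontinuity give
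\[
I[q]+\mu q(f)\leq D(\nu)+\nu(f).
\]
Taking the supremum over $f\in\mathcal E$ yields $I[q]+R(\nu-\mu q)\leq D(\nu)$.
\end{proof}

\subsection{Criteria for duality and primal attainment}
\begin{cor}\label{cor:primal}
Assume \eqref{eq:H} and let $\nu\in\M(\Y)$.
\begin{itemize}
\item[$(i)$] Formula \eqref{eq:CGK} holds if and only if $\I_c(\mu,\nu)\leq\I_c(\mu,\nu-\rho)+R(\rho)$ for all $0\leq\rho\leq\nu$.
\item[$(ii)$] Suppose that for every $t>0$ there is $a_t\in L^1(\mu)$ with $c(x,m)\geq t\,m(\Y)-a_t(x)$. Then \eqref{eq:CGK} holds and the infimum in \eqref{eq:primal} is attained.
\item[$(iii)$] The same is true if there are a convex, lower semicontinuous, positively $1$-homogeneous function $s:\M(\Y)\to\R$ and functions $a_\ep\in L^1(\mu)$, $\ep>0$, such that for all $x,m,m'$ and $\ep$,
\[
c(x,m+m')\leq c(x,m)+s(m')\qquad\text{and}\qquad c(x,m)\geq s(m)-\ep\,m(\Y)-a_\ep(x).
\]
\end{itemize}
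\end{cor}
\begin{proof}
Item $(i)$ restates \eqref{eq:relax}. In $(ii)$, all negative constants are admissible in the definition of $R$, so $R(\rho)=+\infty$ for $\rho\neq0$. In $(iii)$, $s(\rho)$ is the supremum of $\rho(g)$ over those $g\in\Cb(\Y)$ with $m(g)\leq s(m)$ for all $m$. For such $g$ we have $K_c(\ep-g)\geq-a_\ep$, and therefore $R\geq s$. Let $q$ be optimal in \eqref{eq:relax} and $\rho=\nu-\mu q$. The kernel $q^x+\rho$ belongs to $\Q(\mu,\nu)$, and its cost is at most $I[q]+s(\rho)\leq\D_c(\mu,\nu)$.
\end{proof}

\begin{rem}
Item $(ii)$ contains the existence theorem of \cite{CGK23}. Indeed, let the spaces be compact, let $c$ satisfy (A), and suppose that $c(x,\lambda m)/\lambda\to+\infty$ as $\lambda\to\infty$ for all $x$ and all $m\neq0$. For each $t$, the open sets $\{(x,p):\int b_k(x,y)\,p(dy)>t\}$ cover the compact set of pairs with $p(\Y)=1$. A finite subcover gives the bound in $(ii)$ with a constant $a_t$. The case $s=0$ of $(iii)$ corresponds to the hypotheses used by Aumann and Perles \cite{AP65} for finite $\Y$. Sharing the remaining mass equally is a device from the proof of \cite[Theorem 5.2]{CGK23}.
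\end{rem}

\section{Duality and dual attainment}\label{sec:main}
We now prove the main result of the paper, and then its converse.

\begin{thm}\label{thm:main}
Let $c$ satisfy \eqref{eq:H} and \eqref{eq:F}, and suppose that $c(x,\,\cdot\,)$ satisfies \eqref{eq:L} for $\mu$ almost every $x$. For every $\nu\in\M(\Y)$, the value $\I_c(\mu,\nu)$ is finite and there exists $f\in\F(\nu)$ such that
\[
\I_c(\mu,\nu)=\int K_cf\,d\mu-\nu(f).
\]
In particular, \eqref{eq:main} holds.
\end{thm}

We first solve the dual problem with a sequence of potentials in place of a single one. This step does not use \eqref{eq:L}, and so gives a dual formula for every cost satisfying \eqref{eq:H} and \eqref{eq:F}. We then use \eqref{eq:L} to replace the sequence by its upper limit.

\subsection{Sequences of potentials}
To a sequence $(f_n)$ in $\Cb(\Y)$ with a common lower bound $-C\leq 0$, we associate
\begin{equation}\label{eq:fW}
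f(y)=\limsup_{n\to\infty}f_n(y),\qquad W(m)=\liminf_{n\to\infty}m(f_n).
\end{equation}
By Fatou's lemma, every kernel $q$ with $\mu q\leq\nu$ satisfies
\begin{equation}\label{eq:fatouW}
\int W(q^x)\,\mu(dx)\leq W(\mu q)\leq W(\nu)+C\,(\nu-\mu q)(\Y).
\end{equation}

\begin{prop}\label{prop:seq}
Assume \eqref{eq:H} and \eqref{eq:F}, and let $\nu\in\M(\Y)$. Then $\I_c(\mu,\nu)$ is finite, and there are $\phi\in L^1(\mu)$ and a sequence $(f_n)$ in $\Cb(\Y)$, uniformly bounded from below, such that with the notation \eqref{eq:fW}:
\begin{itemize}
\item[$(i)$] $f_n\to f$ $\nu$-almost everywhere, $\nu(f_n)\to W(\nu)$, and $\nu(f)\leq W(\nu)<\infty$;
\item[$(ii)$] for $\mu$ almost every $x$, one has $\phi(x)\leq c(x,m)+W(m)$ for all $m\in\M(\Y)$;
\item[$(iii)$] $\I_c(\mu,\nu)=\int\phi\,d\mu-W(\nu)$.
\end{itemize}
\end{prop}
\begin{proof}
Assume $c\geq0$.

\noindent\textbf{Step 1.} We show that every $m\in\M(\Y)$ is reached at finite cost by a kernel of bounded mass. Since $c$ is finite, the set $A=\{x:c(x,2m)\leq k\}$ has $\mu(A)\geq\frac12$ for some $k$. Put $q_m^x=\ind_A(x)\,m/\mu(A)$. Then $\mu q_m=m$, and $q_m^x$ lies on the segment from $0$ to $2m$. By convexity, $I[q_m]\leq k+\int c(x,0)\,\mu(dx)<\infty$. In particular $\I_c(\mu,\nu)<\infty$.

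\noindent\textbf{Step 2.} We construct the potentials. Let $c_n(x,m)=c(x,m)$ if $m(\Y)\leq n$, and $c_n(x,m)=+\infty$ otherwise. Corollary \ref{cor:primal} $(ii)$ applies to $c_n$, and $\I_{c_n}\geq\I_c$. Hence there is $f_n\in\Cb(\Y)$ such that $\phi_n=K_{c_n}f_n$ satisfies
\begin{align}
&\phi_n(x)\leq c(x,m)+m(f_n)\qquad\text{for all }x\text{ and all }m\text{ with }m(\Y)\leq n,\label{eq:adm}\\
&\int\phi_n\,d\mu-\nu(f_n)\geq\I_c(\mu,\nu)-\frac1n.\label{eq:opt}
\end{align}
Since $\phi_n\leq c(\,\cdot\,,0)$, the sequence $\nu(f_n)$ is bounded from above. For $n\geq2m(\Y)$, integrating \eqref{eq:adm} along $q_m$ and using \eqref{eq:opt} gives
\[
m(f_n)\geq\nu(f_n)-1-I[q_m].
\]
The choice $m=2\nu$ shows that $\nu(f_n)$ is bounded from below. It follows that $(\phi_n)$ is bounded in $L^1(\mu)$, and that
\begin{equation}\label{eq:pointwise}
\inf_nm(f_n)>-\infty,\qquad\forall m\in\M(\Y).
\end{equation}

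\noindent\textbf{Step 3.} We make \eqref{eq:pointwise} uniform. Taking $m=(1\pm h)\nu$ with $|h|\leq1$, we see that $\sup_n|\nu(hf_n)|<\infty$ for every $h\in L^\infty(\nu)$. By the Banach--Steinhaus theorem, $B:=\sup_n\nu(|f_n|)<\infty$.

By \eqref{eq:pointwise} again, the closed sets
\[
S_k=\{h\in L^1_+(\nu):\nu(hf_n)\geq-k\text{ for all }n\},\qquad k\geq 1,
\]
cover the complete metric space $L^1_+(\nu)$. By Baire's theorem, one of them has nonempty interior in $L^1_+(\nu)$. As bounded functions are dense, there are $k$, $\delta>0$ and a bounded $h_0\geq0$ such that $h_0+h\in S_k$ whenever $h\geq0$ and $\nu(h)\leq\delta$. For such $h$,
\[
\nu(hf_n)\geq-k-B\|h_0\|_\infty.
\]
Therefore $f_n\geq-C$ $\nu$-almost everywhere for all $n$, with $C=(k+B\|h_0\|_\infty)/\delta$.

\noindent\textbf{Step 4.} We pass to the limit. Replace $f_n$ by $\max(f_n,-C)$ and leave $\phi_n$ unchanged. This preserves \eqref{eq:adm} and \eqref{eq:opt}, and so does taking forward convex combinations of the pairs $(\phi_n,f_n)$. After two applications of Koml\'os' theorem and the extraction of a subsequence, we may assume that $f_n$ converges $\nu$-almost everywhere, that $\phi_n\to\phi\in L^1(\mu)$ almost everywhere, and that $\nu(f_n)$ converges. Then $(i)$ follows from Fatou's lemma, and $(ii)$ from \eqref{eq:adm}. Since $\phi_n\leq c(\,\cdot\,,0)$, Fatou's lemma and \eqref{eq:opt} give $\int\phi\,d\mu-W(\nu)\geq\I_c(\mu,\nu)$. The reverse inequality follows by integrating $(ii)$ along any $q\in\Q(\mu,\nu)$ and using \eqref{eq:fatouW}.
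\end{proof}

\subsection{Consequences of the localization property}
In the next three lemmas, $\theta:\M(\Y)\to[0,\infty)$ is convex, lower semicontinuous and satisfies \eqref{eq:L}. The first lemma provides a supporting function at every point.

\begin{lem}\label{lem:subgrad}
For every $p\in\M(\Y)$ there is $g\in\F(p)$ such that $p$ minimizes $\theta_g$ on $\{m\ll p\}$.
\end{lem}
\begin{proof}
Apply Proposition \ref{prop:seq} with $\X$ reduced to a point, the cost $\theta$ and $\nu=p$. We obtain functions $g_n\in\Cb(\Y)$, uniformly bounded from below and converging $p$-almost everywhere to some $g\in\F(p)$, such that
\[
\theta(p)-\theta(m)\leq\liminf_n\,(m-p)(g_n),\qquad\forall m\in\M(\Y).
\]
The measure $\sigma=(1+\sup_n|g_n|)^{-1}p$ is equivalent to $p$, and $\sigma(g_n)\to\sigma(g)$ by dominated convergence. If $m\leq p+\sigma$, Fatou's lemma for the measure $p+\sigma-m$ gives
\[
\limsup_n\,(m-p)(g_n)=\sigma(g)-\liminf_n\,(p+\sigma-m)(g_n)\leq(m-p)(g).
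\]
So $p$ minimizes $\theta_g$ on $\{m\leq p+\sigma\}$, and \eqref{eq:L} gives the conclusion.
\end{proof}

The second lemma is a weak substitute for \eqref{eq:T}, in which truncations are replaced by their infinite convex combinations. The inductive choice in its proof is that of Simons \cite{Sim72}.

\begin{lem}\label{lem:simons}
Let $m\in\M(\Y)$, $f\in\F(m)$ and $\ep>0$. Let $(Y_k)_{k\geq1}$ be increasing Borel sets whose union has full $m$ measure. Then there are $\lambda_k\geq0$ with $\sum_k\lambda_k=1$ such that $p=\sum_k\lambda_k\ind_{Y_k}m$ satisfies $\theta_f(p)\leq\theta_f(m)+\ep$.
\end{lem}
\begin{proof}
Let $\Sigma_n$ be the set of measures $\sum_{k\geq n}\lambda_k\ind_{Y_k}m$ with $\lambda_k\geq0$ and $\sum_{k\geq n}\lambda_k=1$. It is stable under countable convex combinations, and each $v\in\Sigma_n$ satisfies $\ind_{Y_n}m\leq v\leq m$. The function $\theta_f$ is finite and bounded from below on $\Sigma_1$. Choose $v_n\in\Sigma_n$ inductively so that, with $s_n=\sum_{i<n}2^{-i}v_i$ and $p_n=s_n+2^{1-n}v_n$,
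\begin{equation}\label{eq:simons}
\theta_f(p_n)\leq\inf_{v\in\Sigma_n}\theta_f(s_n+2^{1-n}v)+4^{-n}\ep.
\end{equation}
Put $w_n=2^{n-1}\sum_{i\geq n}2^{-i}v_i\in\Sigma_n$ and $p=w_1$. Since $2w_n=v_n+w_{n+1}$, we have
\[
p=s_n+2^{1-n}w_n\qquad\text{and}\qquad p-p_n=2^{1-n}(w_{n+1}-w_n).
\]

The measure $p$ is equivalent to $m$, because $2^{-n}\ind_{Y_n}m\leq p\leq m$ for all $n$. Let $g$ be given by Lemma \ref{lem:subgrad} at $p$, and set $\gamma=g-f$, which is well defined and finite $m$-almost everywhere. The negative part of $\gamma$ is $m$-integrable. Also $\gamma$ is integrable with respect to $p$, hence to each $w_n\leq2^{n-1}p$. By the choice of $g$,
\begin{equation}\label{eq:support}
\theta_f(p)+p(\gamma)\leq\theta_f(m')+m'(\gamma),\qquad\forall m'\leq m.
\end{equation}
Take $m'=p_n$, and use \eqref{eq:simons} with $v=w_n$:
\[
2^{1-n}\left(w_{n+1}(\gamma)-w_n(\gamma)\right)\leq\theta_f(p_n)-\theta_f(p)\leq4^{-n}\ep.
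\]
Summing gives $w_n(\gamma)\leq p(\gamma)+\ep$ for all $n$. The densities $dw_n/dm$ take values in $[0,1]$ and tend to $1$, so Fatou's lemma yields $m(\gamma)\leq p(\gamma)+\ep$. It remains to take $m'=m$ in \eqref{eq:support}.
\end{proof}

The third lemma allows us to pass from $W$ to $f$.

\begin{lem}\label{lem:key}
Let $f_n\in\Cb(\Y)$ satisfy $f_n\geq-C$, with $C\geq0$, and define $f$ and $W$ by \eqref{eq:fW}. Let $t\in\R$ be such that $\theta+W\geq t$ on $\M(\Y)$. If there is $p\in\M(\Y)$ with $W(p)<\infty$ and $\theta_f(p)\leq t$, then $\theta_f\geq t$ on $\M(\Y)$.
\end{lem}
\begin{proof}
The function $M=1+\sup_n|f_n|$ is finite exactly where $f$ is finite. Fix $m\in\M(\Y)$. We may assume $m(f)<\infty$.

Suppose first that $W(m)<\infty$. Lemma \ref{lem:simons} with $Y_k=\{M\leq k\}$ gives $m'=\sum_k\lambda_k\ind_{Y_k}m$ such that $\theta_f(m')\leq\theta_f(m)+\ep$. Outside $Y_k$ we have $m'\leq\Lambda_km$, where $\Lambda_k=\sum_{j>k}\lambda_j$. Hence
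\[
m'(f_n+C)\leq\int_{Y_k}(f_n+C)\,dm'+\Lambda_k\,m(f_n+C).
\]
The functions $f_n$ are uniformly bounded on $Y_k$, so the upper limit of the first term on the right is at most $m'(f+C)$. Therefore
\[
W(m')\leq m'(f)+\Lambda_k\left(W(m)+C\,m(\Y)\right).
\]
Letting $k\to\infty$ gives $W(m')\leq m'(f)$. Thus $t\leq\theta(m')+W(m')\leq\theta_f(m)+\ep$, and so $\theta_f(m)\geq t$. In particular, $\theta_f(p)=t$.

In the general case, put $\sigma=M^{-1}(p+m)$. This measure is equivalent to $p+m$, we have $f\in\F(p+\sigma)$, and $\sup_n\sigma(|f_n|)<\infty$. If $m''\leq p+\sigma$, then $m''(f_n+C)\leq(p+\sigma)(f_n+C)$, and so $W(m'')<\infty$. By the first case, $\theta_f(m'')\geq t=\theta_f(p)$. Since $p\ll\sigma$ and $m\ll\sigma$, property \eqref{eq:L} gives $\theta_f(m)\geq t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume $c\geq0$, and let $f_n,f,W,\phi$ be given by Proposition \ref{prop:seq}. Then $f\in\F(\nu)$. We will apply Lemma \ref{lem:key} at almost every $x$, taking for $p$ the limit of a minimizing sequence.

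Let $q_j\in\Q(\mu,\nu)$ satisfy $I[q_j]\to\I_c(\mu,\nu)$. By Lemma \ref{lem:komlos} and convexity, we may assume that there is a kernel $q$ with $\mu q\leq\nu$ such that, for almost every $x$,
\[
q_j^x\to q^x\qquad\text{and}\qquad q_j^x(f)\to q^x(f).
\]
By \eqref{eq:fatouW}, $W(q^x)<\infty$ almost everywhere. The functions
\[
e_j(x)=c(x,q_j^x)+W(q_j^x)-\phi(x)
\]
are nonnegative almost everywhere. By \eqref{eq:fatouW} and Proposition \ref{prop:seq} $(iii)$, they satisfy $\int e_j\,d\mu\leq I[q_j]-\I_c(\mu,\nu)$. Passing to a subsequence, we may assume that $e_j\to0$ almost everywhere.

The $\nu$-null set on which $f_n$ does not converge to $f$ is $q_j^x$-null for all $j$ and almost every $x$. For such $x$, Fatou's lemma gives $q_j^x(f)\leq W(q_j^x)$. By lower semicontinuity, for almost every $x$,
\[
c(x,q^x)+q^x(f)\leq\liminf_j\left\{c(x,q_j^x)+W(q_j^x)\right\}=\phi(x).
\]
Lemma \ref{lem:key}, with $\theta=c(x,\,\cdot\,)$, $t=\phi(x)$ and $p=q^x$, now shows that $K_cf\geq\phi$ almost everywhere. Hence
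\[
\int K_cf\,d\mu-\nu(f)\geq\int\phi\,d\mu-W(\nu)=\I_c(\mu,\nu),
\]
and \eqref{eq:weak} gives equality.
\end{proof}

\subsection{Necessity of the localization property}
For a particular pair $(\mu,\nu)$, formula \eqref{eq:main} may of course hold without \eqref{eq:L}. The next result shows that \eqref{eq:L} cannot be replaced in Theorem \ref{thm:main} by any weaker condition on the functions $c(x,\,\cdot\,)$.

\begin{thm}\label{thm:converse}
Let $\theta:\M(\Y)\to\R$ be convex and lower semicontinuous, and let $\mu$ be uniform on $\X=\{0,1\}$. The following are equivalent:
\begin{itemize}
\item[$(i)$] $\theta$ satisfies \eqref{eq:L};
\item[$(ii)$] for every convex lower semicontinuous $\zeta:\M(\Y)\to\R$ satisfying \eqref{eq:T} and every $\nu\in\M(\Y)$, formula \eqref{eq:main} holds, with attainment, for the cost $c(0,\,\cdot\,)=\theta$, $c(1,\,\cdot\,)=\zeta$.
\end{itemize}
\end{thm}
\begin{proof}
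Finite convex lower semicontinuous functions have continuous affine minorants, so the cost in $(ii)$ satisfies \eqref{eq:H} and \eqref{eq:F}. Thus $(i)$ implies $(ii)$ by Theorem \ref{thm:main} and Proposition \ref{prop:TL}.

Assume $(ii)$. Let $p\ll\sigma$, let $f\in\F(p+\sigma)$ with $f\geq-C$, and suppose that $p$ minimizes $\theta_f$ on $\{m\leq p+\sigma\}$. Set $\tau=p+2\sigma$ and
\[
\zeta(m)=C\,m(\Y)-(m\wedge\tau)(f+C),
\]
where $m\wedge\tau$ is the largest measure below both $m$ and $\tau$. We have
\[
(m\wedge\tau)(f+C)=\max\left\{\int(f+C)h\,d\tau:0\leq h\leq1,\ h\tau\leq m\right\}.
\]
The set $\{0\leq h\leq1\}$ is weak$^*$ compact in $L^\infty(\tau)$, and the constraint $h\tau\leq m$ is closed and convex in $(h,m)$. So this maximum is concave and upper semicontinuous in $m$, and $\zeta$ is finite, convex and lower semicontinuous. It satisfies \eqref{eq:T} because $(\ind_Am)\wedge\tau=\ind_A(m\wedge\tau)$. Finally, $\zeta(m)=-m(f)$ for $m\leq\tau$.

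Let $\nu=\frac12(p+\sigma)$. Every $q\in\Q(\mu,\nu)$ satisfies $q^0+q^1=p+\sigma$, so $I[q]=\frac12\theta_f(q^0)-\nu(f)$. Hence $(q^0,q^1)=(p,\sigma)$ is optimal. Let $g\in\F(\nu)$ attain the maximum in \eqref{eq:main}. Equality in \eqref{eq:weak} means that $p$ minimizes $\theta_g$ and $\sigma$ minimizes $\zeta_g$ on $\M(\Y)$. Comparing $\sigma$ with $(1+h)\sigma$ gives $\int h(g-f)\,d\sigma\geq0$ whenever $|h|\leq1$. Therefore $g=f$ $\sigma$-almost everywhere. So $\theta_f=\theta_g$ on $\{m\ll\sigma\}$, and $p$ minimizes $\theta_f$ on this set.
\end{proof}

\section{A monotonicity criterion for optimality}\label{sec:mono}
We now characterize optimal kernels. The following notion is the unnormalized analogue of the $C$-monotonicity of \cite{BBP19,BP22}.

\begin{defi}
A kernel $q$ is \emph{$c$-monotone} if there is a Borel set $X_0$ with $\mu(X_0)=1$ such that, for all $n\geq1$, $x_1,\dots,x_n\in X_0$ and $m_1,\dots,m_n\in\M(\Y)$,
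\[
\sum_{i=1}^nm_i=\sum_{i=1}^nq^{x_i}\quad\Longrightarrow\quad\sum_{i=1}^nc(x_i,q^{x_i})\leq\sum_{i=1}^nc(x_i,m_i).
\]
\end{defi}

\begin{thm}\label{thm:mono}
Assume \eqref{eq:H} and \eqref{eq:F}, and let $q\in\Q(\mu,\nu)$.
\begin{itemize}
\item[$(i)$] Suppose that almost every $c(x,\,\cdot\,)$ satisfies \eqref{eq:L}. Then $q$ is optimal if and only if there is $f\in\F(\nu)$ such that $c(x,q^x)+q^x(f)=K_cf(x)$ almost everywhere. In this case $q$ is $c$-monotone.
\item[$(ii)$] Suppose that every $c(x,\,\cdot\,)$ is continuous. Then $q$ is optimal if and only if it is $c$-monotone.
\end{itemize}
\end{thm}

For sufficiency we sample the firms, following an idea of Beiglb\"ock \cite{Bei15}. Since the cost has no upper bound, some of the sampled firms are closed and their workers are shared among the others.

\begin{proof}
The equivalence in $(i)$ is the equality case of \eqref{eq:weak}, combined with Theorem \ref{thm:main}. For $c$-monotonicity, choose $X_0$ on which the identity holds and $q^x(f)<\infty$, and sum the inequalities $c(x_i,q^{x_i})+q^{x_i}(f)\leq c(x_i,m_i)+m_i(f)$.

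Continuity implies \eqref{eq:L}, so in $(ii)$ it remains to show that a $c$-monotone kernel $q$ is optimal. We may assume $c\geq0$ and $\nu\neq0$. Fix $\kappa\in\Q(\mu,\nu)$ with $I[\kappa]<\infty$, and $\ep>0$. Let $d\leq1$ be a complete metric for the topology of $\Y$. The norm $\|m\|=\sup\{m(g):|g|\leq1,\ \mathrm{Lip}(g)\leq1\}$ metrizes $\M(\Y)$. With $S$ a countable dense subset of $\M(\Y)$, define
\[
2\delta(x)=\min\left(1,\ \inf\{\|m-\kappa^x\|:m\in S,\ c(x,m)>c(x,\kappa^x)+\ep\}\right).
\]
The function $\delta$ is Borel. By continuity it is positive, and
\begin{equation}\label{eq:radius}
\|m-\kappa^x\|<2\delta(x)\quad\Longrightarrow\quad c(x,m)\leq c(x,\kappa^x)+\ep.
\end{equation}

\noindent\textbf{Step 1.} We choose a sample. Put $w(x)=c(x,0)+\kappa^x(\Y)$, which is integrable. By the strong law of large numbers, there is a sequence $(x_i)$ in $X_0$ such that $\frac1n\sum_{i\leq n}u(x_i)\to\int u\,d\mu$ for each of the countably many nonnegative functions $u(x)$ in the list
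\[
c(x,q^x),\quad c(x,\kappa^x),\quad\ind_{\{\delta(x)\leq1/k\}},\quad(w(x)-k)_+\qquad(k\geq1).
\]
Using a countable convergence determining class, we may also require that
\[
\alpha_n:=\frac1n\sum_{i\leq n}\kappa^{x_i}\to\nu\qquad\text{and}\qquad\beta_n:=\frac1n\sum_{i\leq n}q^{x_i}\to\nu.
\]

\noindent\textbf{Step 2.} We adjust the total workforce. For large $n$, let $t_n=\beta_n(\Y)/\alpha_n(\Y)$, so that $t_n\to1$. The Kantorovich--Rubinstein distance between the normalizations of $\alpha_n$ and $\beta_n$ tends to $0$. So there are Markov kernels $P_n$ on $\Y$ with
\[
t_n\alpha_nP_n=\beta_n\qquad\text{and}\qquad d_n:=\iint d(y,y')\,P_n(y,dy')\,\alpha_n(dy)\to0.
\]
The measures $m_{n,i}=t_n\kappa^{x_i}P_n$ satisfy $\sum_{i\leq n}m_{n,i}=\sum_{i\leq n}q^{x_i}$ and
\[
\eta_n:=\frac1n\sum_{i\leq n}\|m_{n,i}-\kappa^{x_i}\|\leq|t_n-1|\,\alpha_n(\Y)+d_n\to0.
\]

\noindent\textbf{Step 3.} We close the firms in $B_n=\{i\leq n:\|m_{n,i}-\kappa^{x_i}\|\geq\delta(x_i)\}$. For every $k$,
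\[
\frac{|B_n|}n\leq k\eta_n+\frac1n\sum_{i\leq n}\ind_{\{\delta(x_i)\leq1/k\}},\qquad
\frac1n\sum_{i\in B_n}w(x_i)\leq k\frac{|B_n|}n+\frac1n\sum_{i\leq n}(w(x_i)-k)_+.
\]
Letting $n\to\infty$ and then $k\to\infty$, we get first $|B_n|=o(n)$ and then $\sum_{i\in B_n}w(x_i)=o(n)$. In particular, $\rho_n=\sum_{i\in B_n}m_{n,i}$ has mass $o(n)$.

Fix $k_0$ with $\mu(\delta>1/k_0)>0$, and let $E_n=\{i\leq n:i\notin B_n,\ \delta(x_i)>1/k_0\}$. Then $\liminf_n|E_n|/n>0$, so $\rho_n(\Y)/|E_n|<1/k_0$ for large $n$. Define $m'_{n,i}=0$ for $i\in B_n$, $m'_{n,i}=m_{n,i}+\rho_n/|E_n|$ for $i\in E_n$, and $m'_{n,i}=m_{n,i}$ otherwise. The sum is unchanged, and for large $n$ we have $\|m'_{n,i}-\kappa^{x_i}\|<2\delta(x_i)$ for all $i\notin B_n$. By $c$-monotonicity and \eqref{eq:radius},
\[
\frac1n\sum_{i\leq n}c(x_i,q^{x_i})\leq\frac1n\sum_{i\leq n}c(x_i,\kappa^{x_i})+\ep+\frac1n\sum_{i\in B_n}c(x_i,0).
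\]
In the limit, $I[q]\leq I[\kappa]+\ep$. Hence $q$ is optimal.
\end{proof}

\begin{rem}
In $(ii)$, continuity in total variation would not suffice. Let $\mu=\nu$ be the Lebesgue measure on $[0,1]$ and $c(x,m)=|m-\nu|(\Y)$. Then $c(x,m)=m(\Y)+1$ for every atomic $m$, so $q^x=\delta_x$ is $c$-monotone. Its cost is $2$, whereas $q^x=\nu$ has cost $0$.
\end{rem}

\section{Applications to conical and composite costs}\label{sec:conical}
We return to the two families for which dual attainment is proved in \cite{CGK23}, and remove the additional conditions imposed there.

\subsection{Conical costs}
Let $\Y$ be a closed subset of $\R^d$ and $\Z$ the convex cone it generates. Let $F:\X\times\Z\to\R$ be Borel, and convex and lower semicontinuous in its second variable. For $m$ with a finite first moment, put $c(x,m)=F(x,\int y\,dm)$. Denote by $\Phi$ the set of convex, lower semicontinuous, positively $1$-homogeneous functions $\varphi:\R^d\to\R\cup\{+\infty\}$ with $\varphi(0)=0$, and set
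\[
Q_F\varphi(x)=\inf_{z\in\Z}\{\varphi(z)+F(x,z)\}.
\]

\begin{thm}\label{thm:conical}
Suppose that $F(\,\cdot\,,0)\in L^1(\mu)$ and that $F(x,z)\geq-a(x)-r|z|$ for some $r\geq0$ and some $\mu$-integrable Borel function $a:\X\to\R$. For every $\nu\in\M(\Y)$ with a finite first moment,
\[
\I_c(\mu,\nu)=\max_{\varphi\in\Phi\cap L^1(\nu)}\left\{\int Q_F\varphi\,d\mu-\nu(\varphi)\right\}.
\]
\end{thm}
By comparison, \cite[Theorem 5.1]{CGK23} requires compact spaces, a form of (A), a uniform bound on $\int F(x,\lambda y)\,\mu(dx)$ for some $\lambda>1$, and either $0\notin\mathrm{co}(\Y)$ or linear growth together with continuity in $x$.

\begin{proof}
Let $\omega(y)=1+|y|$, and for $m\in\M(\Y)$ put $b(m)=\int y/\omega(y)\,m(dy)$. Let $\Gamma\subset\Z$ be the convex cone generated by the support of $m$. Then $b(m)$ lies in the relative interior of $\Gamma$. Otherwise, some nonzero $u$ in the span of $\Gamma$ would satisfy $u\cdot y\geq0$ on $\Gamma$ and $u\cdot b(m)\leq0$. This would force $u\cdot y=0$ on the support of $m$, which is absurd.

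The cost $\hat c(x,m)=F(x,b(m))$ is therefore well defined, and it satisfies \eqref{eq:H} and \eqref{eq:F}. It also satisfies \eqref{eq:T}, because $b(\ind_{Y_k}m)$ tends to $b(m)$ within $\Gamma$, and a finite convex function on $\Gamma$ is continuous at relative interior points. The change of kernel $q^x\mapsto\omega q^x$ shows that $\I_c(\mu,\nu)=\I_{\hat c}(\mu,\omega\nu)$. Let $f\in\F(\omega\nu)$ be given by Theorem \ref{thm:main} for the latter problem, and define
\[
\psi(z)=\inf\{m(f):m\in\M(\Y),\ b(m)=z\},\qquad z\in\R^d.
\]
This function is convex and positively $1$-homogeneous, its domain is contained in $\Z$, $\psi\leq\omega f$ on $\Y$, and $Q_F\psi=K_{\hat c}f$. Since $F$ is finite and $K_{\hat c}f$ is not identically $-\infty$, the function $\psi$ never equals $-\infty$.

As in \cite{CGK23}, we pass to the lower semicontinuous envelope $\varphi$ of $\psi$. It belongs to $\Phi$ and agrees with $\psi$ on the relative interior $U$ of the domain of $\psi$ \cite[Theorem 7.4]{Roc70}. Fix $z_0\in U$, and let $z\in\Z$ with $\varphi(z)<\infty$. For $0<t<1$ the point $(1-t)z+tz_0$ belongs to $U$, so by convexity
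\[
Q_F\psi(x)\leq(1-t)\left(\varphi(z)+F(x,z)\right)+t\left(\varphi(z_0)+F(x,z_0)\right).
\]
Letting $t\to0$ shows that $Q_F\varphi=Q_F\psi=K_{\hat c}f$. The function $\varphi$ has a linear minorant and $\varphi\leq\omega f$ on $\Y$. Hence $\varphi\in L^1(\nu)$ and $\int Q_F\varphi\,d\mu-\nu(\varphi)\geq\I_c(\mu,\nu)$.

Conversely, every $\varphi\in\Phi$ is a supremum of linear forms, so $\varphi(\int y\,dm)\leq m(\varphi)$. Thus $Q_F\varphi(x)\leq q^x(\varphi)+c(x,q^x)$ almost everywhere for $q\in\Q(\mu,\nu)$. Integration gives the opposite inequality.
\end{proof}

\subsection{Composite costs}
For the costs below, \cite[Theorem 4.1]{CGK23} gives a bounded dual optimizer when $G$ is differentiable and either $G'(0)>-\infty$ or $\Y$ is finite.

\begin{cor}
Let $\X$ and $\Y$ be compact, $F:\X\times\Y\to(0,\infty)$ continuous, and $G:[0,\infty)\to\R$ convex and continuous. For the cost $c(x,m)=G(\int F(x,y)\,m(dy))$ and every nonzero $\nu\in\M(\Y)$, the maximum in \eqref{eq:main} is attained at a continuous function.
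\end{cor}
\begin{proof}
The cost is continuous and satisfies \eqref{eq:H} and \eqref{eq:F}, so Theorem \ref{thm:main} provides an optimizer $f$. Since $f$ is bounded from below and finite somewhere, $\xi(x)=\inf_yf(y)/F(x,y)$ is bounded. Moreover $K_cf(x)=\inf_{s\geq0}\{G(s)+s\xi(x)\}$. The function $\bar f(y)=\sup_x\xi(x)F(x,y)$ is continuous, as the supremum of a bounded equicontinuous family. It satisfies $\bar f\leq f$ and $\inf_y\bar f(y)/F(x,y)=\xi(x)$. Hence $K_c\bar f=K_cf$, and $\bar f$ is optimal.
\end{proof}

\appendix
\section{Proof of the compactness lemma}
\begin{proof}[Proof of Lemma \ref{lem:komlos}]
The convergent sequence $(\mu q_n)$ is bounded and tight. So there is $g_0:\Y\to[1,+\infty]$ with compact sublevel sets such that $\sup_n\mu q_n(g_0)<\infty$. Let $(g_k)_{k\geq1}$ be continuous functions with values in $[0,1]$ whose integrals separate the points of $\M(\Y)$. The functions $(x,k)\mapsto q_n^x(g_k)$ form a bounded sequence in $L^1(\mu\otimes\sum_{k\geq0}2^{-k}\delta_k)$. By Koml\'os' theorem, there are forward convex combinations $\tilde q_n$ and a Borel set of full $\mu$ measure on which $\tilde q_n^x(g_k)$ has a finite limit for every $k\geq0$.

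For $x$ in this set, the case $k=0$ and Prokhorov's theorem show that $(\tilde q_n^x)$ is relatively compact. The cases $k\geq1$ show that it has a single limit point $q^x$. Setting $q^x=0$ elsewhere defines a kernel. By Fatou's lemma, $\mu q(g)\leq\nu(g)$ for all nonnegative $g\in\Cb(\Y)$, so $\mu q\leq\nu$.

Finally, suppose that $\mu q_n=\nu$ for all $n$, and let $f\in\F(\nu)$. For $g\in\Cb(\Y)$, both $\int|\tilde q_n^x(f-g)|\,\mu(dx)$ and $\int|q^x(f-g)|\,\mu(dx)$ are at most $\nu(|f-g|)$, while $\tilde q_n^x(g)\to q^x(g)$ almost everywhere. The last assertion follows from the density of $\Cb(\Y)$ in $L^1(\nu)$.
\end{proof}

\end{document}
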